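# Second-Order Hyperproperties: A Short Proof of High Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper²LTL extends HyperLTL with quantifiers over sets of traces. Its fragment Hyper²LTL<sub>fp</sub> restricts these quantifiers to minimal or maximal sets that satisfy a guard. Beutner, Finkbeiner, Frenkel, and Metzger showed that model checking is $\Sigma^1_1$-hard for both logics. We derive this theorem in a few lines from Harel's recurring tiling problem. The bottom rows of tilings form the largest set of traces in which every trace has a fitting successor, and recurrence is an LTL property of a single row. One set quantifier and three trace quantifiers therefore suffice, with no counters, position markers, or uniqueness constraints. A separate short argument avoids Harel's theorem altogether and recovers the known stronger lower bounds for model checking.

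## 1 Introduction

Hyperproperties [5] are requirements that relate several executions of a system. HyperLTL [4] expresses them by quantifying over traces, and its model-checking problem is decidable. To capture properties such as common knowledge, Beutner, Finkbeiner, Frenkel, and Metzger [3] added quantifiers over *sets* of traces. They call the resulting logic Hyper²LTL. In its fragment Hyper²LTL<sub>fp</sub>, a set quantifier ranges only over the minimal, or only over the maximal, solutions of a guard formula.

The central complexity result of [3] is that model checking is $\Sigma^1_1$-hard for both logics (Propositions 2 and 3 there). This is the theorem we reprove.

The original argument has two parts. For Hyper²LTL, it imports the hardness of HyperLTL satisfiability [7], whose proof builds a grid from traces that carry unique position markers. For Hyper²LTL<sub>fp</sub>, it encodes a recurring computation of a two-counter machine [1]. Each configuration gets a step marker, a uniqueness constraint allows one configuration per step, and an extra counter counts down to the next recurrence. A final argument shows that the resulting set is minimal.

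In both constructions, much of the effort goes into making the set describe *one* grid or *one* computation. This is unnecessary. Let $\mathit{fit}(\pi,\pi')$ say that $\pi$ is a row of tiles on which $\pi'$ can be placed, and consider

$$\exists\big(X,\ \max,\ \forall\pi\in X.\ \exists\pi'\in X.\ \mathit{fit}(\pi,\pi')\big).\ \ \exists\pi_0\in X.\ \Box\Diamond\, d^*_{\pi_0}.$$

The largest solution of the guard collects the bottom rows of *all* tilings. The formula thus says that some tiling has the tile $d^*$ infinitely often in its bottom row, which is a standard $\Sigma^1_1$-hard problem [10]. Rows need no numbers, because a tiling is recovered by choosing successors repeatedly. Recurrence needs no counter, because it takes place along a single trace.

Section 3.1 contains the complete proof for both logics. Section 3.2 obtains hardness for minimal sets by complementation. Section 4 is an independent supplement that starts from the definition of $\Sigma^1_1$ and imports no hardness result.

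## 2 Preliminaries

*Traces.* Let $\mathrm{AP}$ be a finite set of atomic propositions, which is part of the input as in [3], and let $\Sigma:=2^{\mathrm{AP}}$. A trace is a word $t\in\Sigma^\omega$. A quantifier-free formula $\psi$ is an LTL formula over atoms $a_\pi$, where $a\in\mathrm{AP}$ and $\pi$ is a trace variable. All traces are read synchronously, and $a_\pi$ holds at position $i$ if $a$ belongs to the $i$th letter of the trace bound to $\pi$. We write $\bigcirc$, $\mathcal U$, $\Diamond$, $\Box$ for *next*, *until*, *eventually*, and *globally*. The formula $\pi\equiv\pi':=\Box\bigwedge_{a\in\mathrm{AP}}(a_\pi\leftrightarrow a_{\pi'})$ expresses equality of traces.

*Hyper²LTL.* Formulas are given by

$$\varphi::=\mathbb Q\,\pi\in X.\ \varphi\ \mid\ \mathbb Q\,X.\ \varphi\ \mid\ \psi\qquad(\mathbb Q\in\{\exists,\forall\}).$$

The quantifier $\mathbb Q\,X$ ranges over all subsets of $\Sigma^\omega$, and $\mathbb Q\,\pi\in X$ ranges over the set bound to $X$. Two set variables are predefined: $\mathfrak A$ denotes $\Sigma^\omega$, and $\mathfrak S$ denotes the traces of a given finite transition system $\mathcal T$. Model checking asks whether a given sentence holds for $\mathcal T$. None of our formulas mentions $\mathfrak S$, so their truth does not depend on $\mathcal T$.

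*Hyper²LTL<sub>fp</sub>.* This logic replaces $\mathbb Q\,X$ with $\mathbb Q(X,\min,\gamma)$ and $\mathbb Q(X,\max,\gamma)$, where the *guard* $\gamma$ is again a formula of the logic. Now $X$ ranges over the inclusion-minimal, respectively inclusion-maximal, sets that satisfy $\gamma$. (The symbols for $\min$ and $\max$ in [3] are $\curlyvee$ and $\curlywedge$.) If $\gamma$ has a least solution, it is the only minimal one, and likewise for a greatest solution.

*Arithmetic.* Second-order arithmetic quantifies over natural numbers and sets of numbers. Third-order arithmetic also quantifies over families of such sets. A set of numbers is $\Sigma^1_1$ if it is defined by a second-order formula whose set quantifiers form an initial existential block. Hardness refers to computable many-one reductions.

*Tilings.* An instance consists of a finite set $D$ of tiles, relations $H,V\subseteq D\times D$, and a tile $d^*\in D$. A *tiling* is a map $\tau:\mathbb N\times\mathbb N\to D$ such that, for all $i$ and $j$,

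$$(\tau(i,j),\tau(i+1,j))\in H\qquad\text{and}\qquad(\tau(i,j),\tau(i,j+1))\in V.$$

It is *recurring* if $\tau(i,0)=d^*$ for infinitely many $i$. Harel [10] proved that deciding whether an instance has a recurring tiling is $\Sigma^1_1$-hard. The usual statement uses edge-colored tiles, a special case of $H$ and $V$, and has the two coordinates exchanged.

## 3 Hardness of Model Checking

Fix a tiling instance and let $\mathrm{AP}:=D$. We identify row $j$ of a tiling $\tau$ with the trace $\{\tau(0,j)\}\{\tau(1,j)\}\cdots$. Write $[d]_\pi:=d_\pi\land\bigwedge_{e\neq d}\neg e_\pi$ and define

$$\mathit{fit}(\pi,\pi'):=\Box\bigvee_{(d,e)\in H,\ (d,f)\in V}\big([d]_\pi\land\bigcirc[e]_\pi\land[f]_{\pi'}\big).$$

This transcribes the definition of a tiling: traces $t_0,t_1,\dots$ are the rows of a tiling, in this order, iff $\mathit{fit}(t_j,t_{j+1})$ holds for all $j$.

### 3.1 Largest Sets

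Let $R$ be the set of bottom rows of tilings, and let

$$\mathit{stack}(X):=\forall\pi\in X.\ \exists\pi'\in X.\ \mathit{fit}(\pi,\pi').$$

**Lemma 1.** *$R$ is the greatest set that satisfies $\mathit{stack}$.*

*Proof.* Deleting the bottom row of a tiling leaves a tiling, so $R$ satisfies $\mathit{stack}$. Now let $A$ satisfy $\mathit{stack}$ and let $t_0\in A$. Choose successively $t_1,t_2,\ldots\in A$ with $\mathit{fit}(t_j,t_{j+1})$. These traces form a tiling, so $t_0\in R$. ∎

**Theorem 1.** *Model checking is $\Sigma^1_1$-hard for Hyper²LTL<sub>fp</sub> and for Hyper²LTL. This holds for formulas with a single set quantifier, and the system can be chosen arbitrarily.*

*Proof.* Call a trace *recurring* if $d^*$ holds on it infinitely often. The instance has a recurring tiling iff $R$ contains a recurring trace. By Lemma 1, this is exactly what the Hyper²LTL<sub>fp</sub> formula

$$\exists(X,\max,\mathit{stack}(X)).\ \exists\pi_0\in X.\ \Box\Diamond\,d^*_{\pi_0}$$

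says. The Hyper²LTL formula

$$\exists X.\ \exists\pi_0\in X.\ \forall\pi\in X.\ \exists\pi'\in X.\ \ \mathit{fit}(\pi,\pi')\land\Box\Diamond\,d^*_{\pi_0}$$

says that some solution of $\mathit{stack}$ contains a recurring trace. By Lemma 1, this is the same condition. Both formulas are computable from the instance. ∎

### 3.2 Smallest Sets

The formula constructed in [3] uses $\min$ rather than $\max$. Passing to the complement of $R$ gives this variant too.

**Proposition 1.** *Model checking Hyper²LTL<sub>fp</sub> is also $\Sigma^1_1$-hard, for arbitrarily chosen systems, if the single set quantifier uses $\min$.*

*Proof.* Consider the guard

$$\gamma(X):=\forall\pi\in\mathfrak A.\ \exists\pi'\in\mathfrak A.\ \exists\rho\in X.\ \forall\rho'\in X.\ \ \pi\equiv\rho\ \lor\ \big(\mathit{fit}(\pi,\pi')\land\pi'\not\equiv\rho'\big).$$

A set $B$ satisfies $\gamma$ iff $\Sigma^\omega\setminus B$ satisfies $\mathit{stack}$. For nonempty $B$, both conditions say that every trace outside $B$ has a fitting successor outside $B$. For empty $B$, both fail, since $\rho$ has no witness and $\emptyset^\omega$ has no fitting successor.

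By Lemma 1, the least solution of $\gamma$ is therefore $\Sigma^\omega\setminus R$, which is nonempty. Hence

$$\exists(X,\min,\gamma(X)).\ \exists\pi_0\in\mathfrak A.\ \forall\rho\in X.\ \ \pi_0\not\equiv\rho\ \land\ \Box\Diamond\,d^*_{\pi_0}$$

holds iff $R$ contains a recurring trace. ∎

## 4 Hardness Without Tilings

Harel's theorem plays the role in Section 3 that the theorem on recurring counter machines plays in [3]. We now show that one can do without either. The argument also covers the *least fixpoint fragment* of [3]. In this fragment, every set quantifier uses $\min$, and its guard is a conjunction of rules

$$\forall\pi_1\in X_1\ldots\forall\pi_n\in X_n.\ \ \psi\to\pi_m\triangleright X,$$

where $X$ is the quantified set and $\pi\triangleright X$ abbreviates $\exists\rho\in X.\ \rho\equiv\pi$.

### 4.1 One Fixpoint for Addition and Multiplication

Let $\mathrm{AP}:=\{p,q,r,s\}$. An atom such as $p_\pi$ denotes the set of positions at which it holds, so a trace is a quadruple of subsets of $\mathbb N$. We identify the number $n$ with $\{0,\dots,n-1\}$. For atoms $\alpha$ and $\beta$, we use the following abbreviations.

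| Notation | Formula | Meaning |
|---|---|---|
| $\mathit{num}(\alpha)$ | $\alpha\ \mathcal U\ \Box\neg\alpha$ | $\alpha$ is a number |
| $\alpha\doteq\beta$ | $\Box(\alpha\leftrightarrow\beta)$ | $\alpha=\beta$ |
| $\alpha\doteq0$ | $\Box\neg\alpha$ | $\alpha=0$ |
| $\beta\doteq\alpha+1$ | $\beta\land\Box(\alpha\leftrightarrow\bigcirc\beta)$ | $\beta=\alpha+1$, if $\alpha$ is a number |
| $\mathit{in}(\alpha,\beta)$ | $\alpha\ \mathcal U\ (\neg\alpha\land\beta)$ | $\alpha\in\beta$, if $\alpha$ is a number |

We generate the set of traces $M:=\{(x,y,z,xy+z)\mid x,y,z\in\mathbb N\}$ by three rules:

1. Include $(x,0,0,0)$ for every number $x$.
2. From $(x,y,z,w)$, obtain $(x,y,z+1,w+1)$.
3. From $(x,y,x,w)$, obtain $(x,y+1,0,w)$.

The guard $\mu(X)$ is the conjunction of their transcriptions:

$$\begin{aligned}
&\forall\pi\in\mathfrak A.\ \big(\mathit{num}(p_\pi)\land q_\pi\doteq0\land r_\pi\doteq0\land s_\pi\doteq0\big)\to\pi\triangleright X,\\
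&\forall\pi\in X.\,\forall\pi'\in\mathfrak A.\ \big(p_{\pi'}\doteq p_\pi\land q_{\pi'}\doteq q_\pi\land r_{\pi'}\doteq r_\pi+1\land s_{\pi'}\doteq s_\pi+1\big)\to\pi'\triangleright X,\\
&\forall\pi\in X.\,\forall\pi'\in\mathfrak A.\ \big(r_\pi\doteq p_\pi\land p_{\pi'}\doteq p_\pi\land q_{\pi'}\doteq q_\pi+1\land r_{\pi'}\doteq0\land s_{\pi'}\doteq s_\pi\big)\to\pi'\triangleright X.
\end{aligned}$$

The first conjunct forces $X$ to be nonempty. An equivalent prenex guard is therefore obtained by putting a dummy quantifier $\exists\rho\in X$ in front and applying the usual prenexing rules.

**Lemma 2.** *$M$ is the least set that satisfies $\mu$.*

*Proof.* Rule 1 establishes $w=xy+z$ and the other rules preserve it, so $M$ satisfies $\mu$. Let $A$ satisfy $\mu$ and fix $x$. Rule 1 gives $(x,0,0,0)\in A$. If $(x,y,0,xy)\in A$, then rule 2 gives $(x,y,z,xy+z)\in A$ for all $z$. Rule 3, applied at $z=x$, then gives $(x,y+1,0,x(y+1))\in A$. Induction on $y$ shows $M\subseteq A$. ∎

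### 4.2 Translating Arithmetic

**Proposition 2.** *Let $\mathcal T$ be any system over four propositions.*

*(a) Truth in second-order arithmetic reduces to model checking $\mathcal T$ against the least fixpoint fragment, with $\mu$ as the only guard.*

*(b) Truth in third-order arithmetic reduces to model checking $\mathcal T$ against Hyper²LTL<sub>fp</sub> formulas that use only $\min$, and also against Hyper²LTL formulas.*

*Proof.* We may assume that the only atoms are memberships and equations $w=xy+z$. Indeed, $0$ is the only solution of $x=xx+x$, and $1$ is the only nonzero solution of $x=xx+0$. Sums, products, equality, and order are then definable.

(a) Give each number or set variable $v$ a trace variable $\pi_v$, and write $\hat v$ for $p_{\pi_v}$. Let the translation $\theta\mapsto\theta^\circ$ commute with $\neg$ and $\land$, and put

$$\begin{aligned}
(\exists x.\,\theta)^\circ&:=\exists\pi_x\in\mathfrak A.\ \mathit{num}(\hat x)\land\theta^\circ,\\
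(\exists Y.\,\theta)^\circ&:=\exists\pi_Y\in\mathfrak A.\ \theta^\circ,\\
(x\in Y)^\circ&:=\mathit{in}(\hat x,\hat Y),\\
(w=xy+z)^\circ&:=\exists\pi\in X.\ p_\pi\doteq\hat x\land q_\pi\doteq\hat y\land r_\pi\doteq\hat z\land s_\pi\doteq\hat w.
\end{aligned}$$

When $X$ denotes $M$, every clause preserves truth. By Lemma 2, a sentence $\theta$ is thus true iff $\exists(X,\min,\mu(X)).\ \theta^\circ$ holds. We can bring $\theta^\circ$ into prenex form because all ranges are nonempty and no quantifier lies under a temporal operator.

(b) Let $\mathit{tot}(Z):=\forall\pi\in\mathfrak A.\ \exists\pi'\in Z.\ p_\pi\doteq p_{\pi'}$. For a third-order variable $\mathcal Z$, add the clauses

$$(\exists\mathcal Z.\,\theta)^\circ:=\exists(Z,\min,\mathit{tot}(Z)).\ \theta^\circ,\qquad(Y\in\mathcal Z)^\circ:=\exists\pi\in Z.\ p_\pi\doteq\hat Y\land q_\pi.$$

Under the second clause, every set of traces represents a family of sets of numbers. Conversely, every family $\mathcal Z$ is represented by a minimal solution of $\mathit{tot}$: for each $Y\subseteq\mathbb N$, take exactly one trace with $p$-component $Y$, and let $q$ hold at its position $0$ iff $Y\in\mathcal Z$. The new clauses therefore preserve truth. All ranges are again nonempty, so prenexing applies.

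For Hyper²LTL, omit the outer quantifier over $X$ and translate each equation as $\forall X.\ \mu(X)\to(w=xy+z)^\circ$, which is correct by Lemma 2. Replace $\exists(Z,\min,\mathit{tot}(Z)).\,\theta^\circ$ with $\exists Z.\ \mathit{tot}(Z)\land\theta^\circ$, which ranges over the same families. Finally, follow each set quantifier $\mathbb Q\,W$ with a dummy quantifier $\mathbb Q\,\rho\in W$. This discards only the empty set, which satisfies neither $\mu$ nor $\mathit{tot}$. Each such pair of quantifiers has a nonempty range and can be moved as a block during prenexing. ∎

By definition, every $\Sigma^1_1$ set reduces to truth in second-order arithmetic. Proposition 2 thus proves $\Sigma^1_1$-hardness of both logics a second time.

## 5 Related Work

All lower bounds in this paper are known. Our contribution is their proof, chiefly the combination of an unindexed set of rows with a greatest solution in Section 3.1.

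*Tilings.* The closest construction is that of Fortin, Kuijer, Totzke, and Zimmermann [7, Lemma 3.3] for HyperLTL satisfiability. From it we take the use of recurring tilings, with one trace per line of the grid and the recurrence along a trace. Their formula has seven conjuncts, three of which serve to index the traces. Lemma 1 makes the indexing unnecessary and also settles the extremality requirement of Hyper²LTL<sub>fp</sub>.

*Successor Formulas.* Demanding a successor for every trace by a $\forall\exists$ formula is a familiar technique, used by Finkbeiner and Hahn [6] and by Beutner, Carral, Finkbeiner, Hofmann, and Krötzsch [2]. The latter enforce recurrence with the countdown that reappears in [3]. They also use largest models of $\forall\exists^*$ formulas in a satisfiability algorithm. Describing the starting points of infinite paths as a greatest fixpoint is standard in the modal $\mu$-calculus [11].

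*Exact Complexity.* Frenkel, Regaud, and Zimmermann [8, 9, 12] showed that model checking is equivalent to truth in third-order arithmetic for both logics, and to truth in second-order arithmetic for the least fixpoint fragment. Section 4 is a compact version of their approach, in which traces represent sets of numbers and the arithmetic operations are implemented in the logic. Our flag $q$ is a form of the trace marking in [12]. Those papers also treat upper bounds, satisfiability, and a closed-world semantics, which we do not address.

## 6 Conclusion

The $\Sigma^1_1$-hardness of Hyper²LTL and Hyper²LTL<sub>fp</sub> model checking does not require a set of traces that describes a single computation. It is enough to take the largest set in which every trace has a fitting successor and to ask whether one of its members satisfies a recurrence property.
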